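# A Short Proof of D-Separation Identification Results for Continuous Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tetrad constraints carry information about hidden structure even when the hidden variables are non-linearly related. Silva and Scheines (2005) used them to identify d-separations from the observed covariance matrix. This paper gives a short, self-contained proof built on one observation: in a generic covariance constraint, an indicator can be replaced by a suitable ancestor. The printed clustering theorem turns out to be false in three respects. We give counterexamples and prove a corrected statement under the original hypotheses.

**Keywords:** Tetrad constraints, d-separation, measurement models

## 1 Introduction

A measurement model explains recorded variables as noisy linear effects of hidden ones. If nothing is assumed about how the hidden variables depend on each other, it is not obvious that covariances reveal anything about the graph.

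Silva and Scheines (2005), cited below as SS, showed that they do. Their central result, Theorem 2, takes a clustering of observed variables that passes certain covariance tests and draws conclusions about common parents and d-separations. The argument is spread over ten lemmas. Two are quoted from earlier work and a third is referred to that work by analogy. Most of the others expand a tetrad difference in the edge coefficients and isolate particular monomials.

Our contribution is a proof without these expansions. A constraint that holds for generic parameters holds for all parameters, including those that turn an indicator into an exact copy of an ancestor. The ancestor therefore satisfies the constraint too. After this substitution, each step takes a few lines, and no outside identification result is needed.

One qualification is necessary. **Theorem 2 of SS is false as printed, so we cannot prove it word for word.** We keep its hypotheses and amend its conclusion in three places, giving a counterexample for each. The printed conclusion follows under three explicit provisos, none of which can be dropped. We prove the separation rules CS1 and CS2, and Theorem 1 of SS, exactly as stated.

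Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the basic results, and Section 5 applies them to clusterings. Proofs are in the Appendix. Theorems 1 and 2 are numbered as in SS.

## 2 Related work

The closest work is SS and its predecessor, Silva et al. (2003). Treating constraints as polynomial identities is their approach. We also borrow three devices from SS: choosing a lowest common ancestor (their Lemma 7), tracking an error variance (Lemma 3), and forcing two latents to be perfectly correlated (Lemmas 9 and 10). Silva et al. (2003) and Silva (2010) explain informally, for linear models, that a common parent must account for all the covariances of a quartet. Our Lemma 3 is an algebraic form of that idea.

Specializing parameters along selected paths is familiar from completeness proofs for d-separation (Geiger and Pearl, 1990). Here it is used to transfer constraints from indicators to latents.

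In fully linear models, tetrad constraints are characterized by the tetrad representation theorem (Spirtes et al., 2000) and by trek separation (Sullivant et al., 2010). Sullivant (2008) proves the former by factoring covariance polynomials, an idea we reuse for Theorem 1. Spirtes (2013) extends trek separation to partly non-linear models, but inferring structure that way requires rank faithfulness, which SS do not assume. We know of no earlier simplification or correction of their theorem.

## 3 Approach

Let $G$ be a finite directed graph whose nodes are latent or observed, and let $\mathbf O$ be the set of observed nodes. The assumptions are those of SS:

A1. latents have no observed parents;

A2. each $V\in\mathbf O$ satisfies $V=\sum_P\lambda_{PV}P+\epsilon_V$, where $P$ ranges over its parents, and the noise $\epsilon_V$ has variance $\zeta_V\in(0,\infty)$ and is uncorrelated with the latents and the other noises;

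A3. latents have finite positive variances, and no two have correlation $\pm1$;

A4. no directed cycle passes through an observed node.

The distribution of the latents is arbitrary but fixed. Results hold for Lebesgue almost every $\theta=(\lambda,\zeta)$.

Every node counts as its own ancestor. Two nodes are *apart* if they have no common observed ancestor. The set $\mathbf I(X)$ of *immediate latent ancestors* of $X\in\mathbf O$ consists of the latent parents of the observed ancestors of $X$.

We write $\sigma$ for covariances and $\rho$ for correlations and partial correlations. Thus $\rho_{XY.Z}=0$ means $\sigma_{XY}\sigma_{ZZ}=\sigma_{XZ}\sigma_{YZ}$. Solving the equations in A2 shows that every covariance is a polynomial in $\theta$. We use two facts about these polynomials.

P1. Outside a null set of $\theta$, a covariance or a $2\times2$ minor of the covariance matrix vanishes only if it is the zero polynomial. This holds because there are finitely many such polynomials, and a nonzero polynomial has a null zero set.

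P2. For $K\in\mathbf O$, the symbol $\zeta_K$ occurs in $\sigma_{UV}$ exactly when $K$ is an ancestor of both $U$ and $V$. Its coefficient is $t_{KU}t_{KV}$, where $t_{KU}$ sums the products of edge coefficients over the directed paths from $K$ to $U$.

We discard the null set in P1. From now on, equations between covariances are identities in $\theta$, and nonzero factors may be cancelled.

## 4 Main results

Let $X_1,\dots,X_n$ be distinct nodes. A directed path ending at $X_i$ is *private* if each node after its first is observed and is an ancestor of no $X_j$ with $j\ne i$. A path with no edges is private.

**Lemma 1 (substitution)** *Suppose there is a private path from $P_i$ to $X_i$ for each $i$. Then every polynomial relation satisfied identically by the $\sigma_{X_iX_j}$ is satisfied by the $\sigma_{P_iP_j}$. The $P_i$ need not be distinct.*

In particular, in a relation among nodes that are pairwise apart, any of the observed nodes may be replaced by parents or by immediate latent ancestors.

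The tests of SS are built from the following notions.

- For four distinct observed variables, $\mathcal T(ABCD)$ means $\sigma_{AB}\sigma_{CD}=\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}$.
- A subset of $\mathbf O$ is *regular* if $\rho_{XY}\neq0$ and $\rho_{XY.Z}\ne0$ for all distinct members $X,Y$ and all $Z\in\mathbf O\setminus\{X,Y\}$.
- A *quartet* is a regular set of four variables satisfying $\mathcal T$.
- $Factor_1(A,B)$ means that some quartet contains $A$ and $B$.
- $Factor_2(X_1,Y_1)$ means that there are four distinct, pairwise correlated variables $X_1,X_2,Y_1,Y_2$ with $Factor_1(X_1,X_2)$, $Factor_1(Y_1,Y_2)$ and

$$\sigma_{X_1Y_1}\sigma_{X_2Y_2}=\sigma_{X_1Y_2}\sigma_{X_2Y_1}.\tag{1}$$

By symmetry, $Factor_2$ then holds for all four pairs $(X_i,Y_j)$. For the examples, note that if no observed node has a child, every pairwise correlated set is regular. Indeed, by P2, $\zeta_Z$ occurs in $\sigma_{XY}\sigma_{ZZ}$ but not in $\sigma_{XZ}\sigma_{YZ}$.

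The next two lemmas refer to a single constraint on four distinct observed variables:

$$\sigma_{AB}\sigma_{CD}=\sigma_{AC}\sigma_{BD},\qquad \sigma_{CD}\ne0.\tag{2}$$

**Lemma 2** *(a) Under (2), a common observed ancestor of $A$ and $B$ is an ancestor of $C$ or $D$. (b) Two variables that satisfy $Factor_1$ or $Factor_2$ are apart.*

**Lemma 3** *Let $A,B,C,D$ be pairwise apart and satisfy (2). Let $L\in\mathbf I(A)\cap\mathbf I(B)$, and put $\ell_V=\sigma_{LV}/\sqrt{\sigma_{LL}}$. For each of the four covariances $\sigma_{UV}$ in (2),*

$$\sigma_{UV}=\ell_U\ell_V\qquad\text{and}\qquad \mathbf I(U)\cap\mathbf I(V)\subseteq\{L\}.$$

*If $\mathcal T(ABCD)$ holds, this is true for all six pairs.*

SS give three rules for *separating* observed variables $X_1$ and $Y_1$. The last two require a regular set $\{X_1,X_2,X_3,Y_1,Y_2,Y_3\}$ with

$$\sigma_{X_1X_2}\sigma_{Y_1Y_2}\ne\sigma_{X_1Y_2}\sigma_{Y_1X_2}.\tag{3}$$

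CS0. $\rho_{X_1Y_1}=0$, or $\rho_{X_1Y_1.Z}=0$ for some other observed variable $Z$.

CS1. $\mathcal T(X_1Y_1X_2X_3)$ and $\mathcal T(X_1Y_1Y_2Y_3)$ hold.

CS2. $Factor_1(X_1,X_2)$, $Factor_1(Y_1,Y_2)$ and (1) hold, $X_1$ is not an ancestor of $X_3$, $Y_1$ is not an ancestor of $Y_3$, and

$$\sigma_{X_1X_2}\sigma_{X_3Y_2}=\sigma_{X_1Y_2}\sigma_{X_3X_2},\qquad \sigma_{Y_1X_2}\sigma_{Y_3Y_2}=\sigma_{Y_1Y_2}\sigma_{Y_3X_2}.\tag{4}$$

**Lemma 4** *If $\rho_{X_1Y_1}=0$, or if CS1 or CS2 applies, then $X_1$ and $Y_1$ are apart and have no common parent. If $\rho_{X_1Y_1.Z}=0$, their only possible common parent is $Z$.*

Call a rule *sound for linear models* if it is correct whenever the latents also obey linear equations with independent noises, for almost all values of all coefficients and noise variances.

**Theorem 1** *Some rule for excluding a hidden common parent is sound for linear models but not for all models satisfying A1–A4.*

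SS cite the linear half of this result from the work published as Silva et al. (2006). The Appendix proves both halves.

## 5 Learning latent model structure

### 5.1 Structure learning

Let $\mathbf O'\subseteq\mathbf O$ be partitioned into clusters, which may be singletons. The structural conditions of SS are:

SC1. for any three members $A,B,C$ of a cluster, some $D\in\mathbf O'$ is correlated with all three and satisfies $\mathcal T(ABCD)$;

SC2. any two variables in different clusters are separated by CS0, CS1 or CS2;

SC3. any two variables in the same cluster satisfy $Factor_1$ or $Factor_2$;

SC4. a variable of $\mathbf O'$ that is correlated with one member of a cluster is correlated with all its members.

From these, SS claim the following.

D1. Variables $X,Y$ in different clusters have no common parent, and the latent parents of $X$ d-separate $X$ from those of $Y$.

D2. The latent parents of $X\in\mathbf O'$ d-separate $X$ from every other member of $\mathbf O'$.

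D3. Each cluster splits into sets $\mathbf S_1$ and $\mathbf S_2$. The members of $\mathbf S_1$ share one immediate latent ancestor, and no two share another. A member of $\mathbf S_2$ shares none with the rest of the cluster. The set of all latents d-separates the members of the cluster.

The corrected statement needs two terms. A pair $X,Y$ from different clusters is *exceptional* if SC2 holds for it only through a vanishing partial correlation $\rho_{XY.Z}$. The *block* of a latent $L$ in a cluster is the set of members $X$ with $L\in\mathbf I(X)$, provided there are at least two.

**Theorem 2** *Suppose a partition satisfies SC1–SC3. Then, with probability 1:*

1. *Variables $X,Y$ in different clusters have no common parent, except possibly the observed node $Z$ when the pair is exceptional. The set $\mathbf I(X)$ d-separates $X$ from all other latents.*
2. *Distinct $X,Y\in\mathbf O'$ that do not form an exceptional pair are d-separated by $\mathbf I(X)$, and by every larger set of latents.*
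3. *Within a cluster, the blocks of different latents are disjoint. If every four members of the cluster satisfy $\mathcal T$, at most one latent has a block.*

Condition SC4 is not needed. The claims D1–D3 follow verbatim under three provisos:

R1. for $X\in\mathbf O'$, every member of $\mathbf I(X)$ is a parent of $X$;

R2. there is no exceptional pair;

R3. every four members of a cluster satisfy $\mathcal T$.

For D3, take $\mathbf S_1$ to be the unique block, or the empty set if there is none. Proviso R1 is largely a matter of wording, since SS themselves treat immediate latent ancestors as parents in some proofs. The other two are substantive.

### 5.2 Why the corrections are needed

Each example satisfies A1–A4 and SC1–SC4 for almost every $\theta$, and violates exactly one proviso. Throughout, $L$ and $M$ are latent, and $L$ and $e$ are independent standard normal variables.

**Example 1 (R1).** Take $X\leftarrow W\leftarrow L\to M\to Y$ with $M=L^2+e$, and clusters $\{X\},\{Y\}$. Since $\rho_{XY}=0$, CS0 applies. But $X$ has no latent parent, and the empty set d-separates it from neither $M$ nor $Y$. Both D1 and D2 fail.

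**Example 2 (R2).** Take $L\to X\leftarrow Z\to Y\leftarrow M$ with $M=e$, and clusters $\{X\},\{Y\}$. Since $\rho_{XY.Z}=0$, CS0 applies. But $X$ and $Y$ have a common parent, and no set of latents d-separates them. Again D1 and D2 fail.

**Example 3 (R3).** Let $M=L+e$. Give $L$ the indicators $A_1,A_2,A_3$ and $M$ the indicators $B_1,B_2,B_3$, each with a single parent. Put all six in one cluster. Three indicators of one latent and one of the other form a quartet, because all their covariances factor through the first latent. Every triple lies in such a quartet, so SC1–SC4 hold. Yet there are two blocks. Hence D3 fails, and so does Lemma 6 of SS.

The tetrad pattern in Example 3 is well known (Silva et al., 2003). A search that applied CS1 wherever possible would split this cluster, but SC1–SC4 do not require that.

### 5.3 Final remarks

Exceptional pairs also obey a d-separation. If the two variables are apart, the proof of Theorem 2 shows that $\mathbf I(X)$ still suffices. The following supplement covers the other case.

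**Proposition 1** *If $\rho_{XY.Z}=0$ and $X,Y$ are not apart, then $\mathbf I(X)\cup\mathbf I(Y)\cup\{Z\}$ d-separates them.*

Example 3 also affects the construction accompanying Theorem 3 of SS, which represents the covariance matrix with one latent per cluster. That representation would force $\mathcal T(A_1A_2B_1B_2)$, which is false there. We do not pursue parameter learning here.

## 6 Conclusion

The identification rules of Silva and Scheines follow from substituting ancestors into tetrad constraints. Substituting an observed common ancestor produces a forbidden vanishing partial correlation. Substituting a latent one factors the covariances. These two consequences yield the corrected clustering theorem for every latent distribution satisfying A3.

## A Appendix

All equations are identities in the sense of Section 3. Theorem 2 depends only on Lemmas 1–4, so we prove it directly after them.

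**Proof of Lemma 1.** Consider a node that follows $P_i$ on the $i$th path. By privacy it lies on no other path and is an ancestor of no $P_j$ with $j\ne i$. By A4 it is not an ancestor of $P_i$ either.

Start from any $\theta$. At each such node, set the coefficient of the incoming path edge to 1, and set the other incoming coefficients and the noise variance to 0. The $P_j$ are unchanged, and now $X_i=P_i$ for every $i$. A polynomial identity remains valid at these parameter values, where it is the asserted relation. □

**Proof of Lemma 2.** (a) Let $K$ be a common observed ancestor of $A$ and $B$. By P2 and $\sigma_{CD}\neq0$, the symbol $\zeta_K$ occurs on the left of (2). It therefore occurs in $\sigma_{AC}$ or $\sigma_{BD}$, and P2 gives the claim.

(b) Suppose some observed node is an ancestor of at least two members of a quartet. Let $K$ be the last such node in a topological order of $\mathbf O$. Name the members $A,B,C,D$ so that $K$ is an ancestor of $A$ and $B$, taking $A=K$ if $K$ is a member.

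Choose directed paths from $K$ to $A$ and to $B$. Their nodes after $K$ are observed by A1, and each is an ancestor of only one member by the choice of $K$. So both paths are private. Substituting $K$ for $A$ and $B$ in (2) gives $\sigma_{KK}\sigma_{CD}=\sigma_{KC}\sigma_{KD}$. This says $\rho_{CD.K}=0$, contrary to regularity, and settles $Factor_1$.

For $Factor_2$, apply (a) to (1). A common observed ancestor of $X_1$ and $Y_1$ would be an ancestor of $X_2$ or $Y_2$, which the $Factor_1$ case excludes. □

**Proof of Lemma 3.** In (2), substitute $L$ for both $A$ and $B$, then for $A$ alone, then for $B$ alone:

$$\sigma_{CD}=\ell_C\ell_D,\qquad \ell_B\sigma_{CD}=\ell_C\sigma_{BD},\qquad \ell_A\sigma_{CD}=\ell_D\sigma_{AC}.$$

The first equation shows that $\ell_C,\ell_D\ne0$. Cancelling gives $\sigma_{BD}=\ell_B\ell_D$ and $\sigma_{AC}=\ell_A\ell_C$, and then (2) gives $\sigma_{AB}=\ell_A\ell_B$.

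Each of the four pairs thus satisfies $\sigma_{LL}\sigma_{UV}=\sigma_{LU}\sigma_{LV}$. If $M\in\mathbf I(U)\cap\mathbf I(V)$, substituting $M$ for $U$ and $V$ yields $\sigma_{LL}\sigma_{MM}=\sigma_{LM}^2$. Hence $M=L$ by A3. Under $\mathcal T(ABCD)$, exchanging $C$ and $D$ covers the other two pairs. □

**Proof of Lemma 4.** *CS0.* Uncorrelated variables are apart by P2. Suppose $P$ is a common parent. Give the edges $P\to X_1$ and $P\to Y_1$ coefficient 1, set all other $\lambda$ to 0, and set all $\zeta$ to 1. Then $\sigma_{X_1Y_1}=\sigma_{PP}>0$, and every observed $Z\notin\{P,X_1,Y_1\}$ is uncorrelated with $X_1$ and $Y_1$. So neither $\rho_{X_1Y_1}$ nor $\rho_{X_1Y_1.Z}$ for such a $Z$ vanishes identically.

Under CS1 or CS2, Lemma 2 shows that $X_1$ and $Y_1$ are apart. Any common parent is therefore latent. Suppose $L$ is one.

*CS1.* Apply Lemma 3 to both quartets. Each side of (3) equals $\ell_{X_1}\ell_{X_2}\ell_{Y_1}\ell_{Y_2}$, a contradiction.

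*CS2.* By Lemma 2, the variables $X_1,X_2,Y_1,Y_2$ are pairwise apart. Put $v(U)=(\sigma_{UX_2},\sigma_{UY_2})$, and write $\parallel$ when two such vectors have zero determinant. Equations (4) say that $v(X_1)\parallel v(X_3)$ and $v(Y_1)\parallel v(Y_3)$.

Since $X_1$ is an ancestor of none of $X_2,X_3,Y_2$, the edge $L\to X_1$ is private for the first equation. Likewise $L\to Y_1$ is private for the second. Substitution gives

$$v(X_1)\parallel v(X_3)\parallel v(L)\parallel v(Y_3)\parallel v(Y_1).$$

The vectors $v(X_3)$ and $v(Y_3)$ are nonzero by regularity. So is $v(L)$, because substituting $L$ for $X_1$ and $Y_1$ in (1) gives $\sigma_{LX_2}\sigma_{LY_2}=\sigma_{LL}\sigma_{X_2Y_2}\neq0$. Hence $v(X_1)\parallel v(Y_1)$, contradicting (3). □

**Proof of Theorem 2.** *Parts 1 and 2.* The claim about common parents is Lemma 4. By Lemmas 2 and 4, every non-exceptional pair in $\mathbf O'$ is apart.

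Let $\mathbf W\supseteq\mathbf I(X)$ be a set of latents. Consider a path from $X$ to a node outside $\mathbf W$ that is active given $\mathbf W$. Observed nodes have no latent descendants, so the path has no observed collider.

If the path meets a latent, let $L$ be the first. By A1 and the absence of observed colliders, the segment between $L$ and $X$ is directed towards $X$. Then $L$ is a non-collider in $\mathbf I(X)$ and blocks the path. So the path is entirely observed and has no collider, which means that its endpoints have a common observed ancestor. It can therefore end neither at a latent nor at a variable apart from $X$.

*Part 3.* By SC3 and Lemma 2, the members of a cluster are pairwise correlated and apart. Suppose $A$ lies in the blocks of both $L$ and $M$. Choose $B\ne A$ in the first block and $C\ne A$ in the second.

If $B=C$, then SC3 and Lemma 2 place the pair $A,B$ in a constraint of the form (2) on four pairwise apart variables. Lemma 3 gives $M=L$.

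If $B\ne C$, take $D$ from SC1. By Lemma 2(a), a common observed ancestor of $D$ and one of $A,B,C$ would be an ancestor of a second of these three, which is impossible. So all four are pairwise apart, and Lemma 3 gives $M\in\mathbf I(A)\cap\mathbf I(C)\subseteq\{L\}$.

Blocks of different latents are thus disjoint. Finally, suppose $A,B$ lie in the block of $L$ and $C,D$ in the block of $M\ne L$, all four being distinct. Then Lemma 3 rules out $\mathcal T(ABCD)$. □

**Proof of Theorem 1.** We use the same rule as SS, called CS3. It denies a common parent to $X_1$ and $Y_1$ when a regular set of six variables satisfies $\mathcal T(X_1Y_1Y_2Y_3)$, $\mathcal T(X_1X_2X_3Y_2)$, $\mathcal T(X_1X_2X_3Y_3)$ and

$$\sigma_{X_1X_2}\sigma_{Y_2Y_3}\ne\sigma_{X_1Y_2}\sigma_{X_2Y_3}.\tag{5}$$

*The rule fails under A1–A4.* As in SS, we may choose the latent distribution, but the premises must hold for almost every $\theta$. Let $M,e_1,e_2,e_3$ be independent standard normal variables, and define further latents by

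$$L=M+e_1,\qquad N_2=M+e_2,\qquad N_3=\tfrac12(3M-N_2)+M^2+e_3.$$

Let $L$ be the sole parent of $X_1$ and $Y_1$, let $M$ be that of $X_2$ and $X_3$, and let $N_j$ be that of $Y_j$. Then $\sigma_{LL}=2$, $\sigma_{MM}=1$ and $\sigma_{N_2N_3}=\frac12$, and every other pair of distinct latents has covariance 1.

The six indicators are pairwise correlated, hence regular. After cancelling loadings, every product in the three conditions $\mathcal T$ equals 1, and (5) reads $\frac12\ne1$. So CS3 applies although $L$ is a common parent.

*The rule is sound for linear models.* Now every node has the form $V=\sum_Kt_{KV}\epsilon_K$, where $K$ ranges over all nodes and $t_{KV}$ lies in the field $F$ of rational functions of the edge coefficients. Each covariance $\sigma_{UV}=\sum_Kt_{KU}t_{KV}\zeta_K$ is a linear form over $F$. Fact P1 and the proofs of Lemmas 1 and 2 apply with the latent parameters as extra indeterminates.

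Suppose $L$ is a common parent of $X_1$ and $Y_1$. Substitution in the three quartets gives

$$\sigma_{LL}\sigma_{Y_2Y_3}=\sigma_{LY_2}\sigma_{LY_3},\tag{6}$$

$$\sigma_{LY_j}\sigma_{X_2X_3}=\sigma_{LX_3}\sigma_{X_2Y_j}=\sigma_{LX_2}\sigma_{X_3Y_j}\qquad(j=2,3).\tag{7}$$

Regularity shows that all factors in (6), and hence in (7), are nonzero. The first equality in (7) implies

$$\sigma_{X_2Y_2}\sigma_{LY_3}=\sigma_{X_2Y_3}\sigma_{LY_2}.\tag{8}$$

We claim that $\sigma_{X_2Y_j}/\sigma_{LY_j}=\sigma_{LX_2}/\sigma_{LL}$ for $j=2,3$. By (8), it suffices to prove this for one $j$. By unique factorization in (6), and the symmetry of (6)–(8) in $Y_2$ and $Y_3$, we may assume that $\sigma_{LY_2}=c\,\sigma_{LL}$ and $\sigma_{Y_2Y_3}=c\,\sigma_{LY_3}$ for some nonzero $c\in F$.

Then $R=Y_2-cL$ is uncorrelated with $L$ and $Y_3$. Any $\epsilon_K$ occurring in $R$ is therefore absent from $L$ and $Y_3$, and present in $Y_2$. Its variance $\zeta_K$ is absent from the right side of (8), hence from $\sigma_{X_2Y_2}$. So $\epsilon_K$ is absent from $X_2$. It follows that $\sigma_{X_2R}=0$, that is, $\sigma_{X_2Y_2}=c\,\sigma_{LX_2}$, which proves the claim.

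Using the claim with (6), then (7), then $\mathcal T(X_1X_2X_3Y_2)$, we obtain

$$\frac{\sigma_{X_2Y_3}}{\sigma_{Y_2Y_3}}=\frac{\sigma_{LX_2}}{\sigma_{LY_2}}=\frac{\sigma_{X_2X_3}}{\sigma_{X_3Y_2}}=\frac{\sigma_{X_1X_2}}{\sigma_{X_1Y_2}}.$$

This contradicts (5). □

**Proof of Proposition 1.** We use a classical fact. In the linear model of a directed acyclic graph with uncorrelated noises, $\rho_{XY.Z}$ vanishes for all parameter values if and only if $Z$ d-separates $X$ and $Y$ (see Sullivant et al., 2010, Proposition 2.2 and Theorem 2.4).

Setting all latent-to-observed coefficients to zero shows that $Z$ d-separates $X$ and $Y$ in the subgraph $G_{\mathbf O}$ induced by $\mathbf O$. Since $X$ and $Y$ are not apart, a collider-free path joins them in $G_{\mathbf O}$. The node $Z$ must lie on it, so $Z$ is an ancestor of $X$ or $Y$.

Suppose a path between $X$ and $Y$ in $G$ is active given $\mathbf I(X)\cup\mathbf I(Y)\cup\{Z\}$. Its observed colliders are ancestors of $Z$. Each observed node on it is an ancestor of an endpoint or of an observed collider, and hence of $X$ or $Y$. A latent next to an observed node on the path would then be a non-collider in $\mathbf I(X)\cup\mathbf I(Y)$, and would block it. So the path lies in $G_{\mathbf O}$ and is active there given $Z$, a contradiction. □
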